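# E-unification for Second-Order Abstract Syntax: a Counterexample and a Short Proof of a Corrected Completeness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudasov introduced a procedure for unification modulo a second-order equational presentation $E$, and stated that it is complete when the signature has no mixed operators. We show that this statement is false, already for empty $E$, and give a short proof of a corrected one. We read the rules as Kudasov's own completeness proof uses them, and add none. The procedure is complete if every type has a *collapse axiom*, with an operator at the head of one side and a metavariable at the head of the other, such as $\beta$. Mixed operators are allowed. If no axiom has metavariables at both heads, this condition is also necessary. For an arbitrary signature and arbitrary $E$, the procedure yields a complete set of $E$-unifiers once a dummy identity operator is added at each type and erased from the output. The proof is one induction on a natural number.

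## 1 Introduction

Unification in second-order abstract syntax solves equations between terms with binders and parametrised metavariables. Take one type, no axioms, and the constraint

$$\forall x.\ M[x,x,x] \stackrel{?}{=} N[x,x,x]. \tag{1}$$

Both sides become $K[x,\dots,x]$ under the substitution $\theta$ given by

$$\begin{aligned}
M[z_1,z_2,z_3] &\mapsto K[z_1,z_1,z_1,z_2,z_2,z_2,z_3,z_3,z_3],\\
N[y_1,y_2,y_3] &\mapsto K[y_1,y_2,y_3,y_1,y_2,y_3,y_1,y_2,y_3].
\end{aligned} \tag{2}$$

Kudasov [6] gives a non-deterministic procedure for such problems modulo any second-order presentation $E$. The main theorem of that paper [6, Section 5] states that every $E$-unifier is an instance, modulo $E$, of a computed one. Its only assumption is that no operator is *mixed*, that is, binds variables in some of its arguments and not in others.

However, $\theta$ is not an instance of any unifier computed for (1). So the theorem cannot be proved as stated. The obstacle is that the procedure can duplicate a parameter freely only by wrapping the copies in operators.

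This also suggests the repair. If $E$ can remove a wrapper, as $\beta$ can, we may wrap the parameters in $\theta$ beforehand without changing $\theta$ modulo $E$. The procedure can then follow the wrapped unifier syntactically, one head symbol at a time. Any presentation can be given such a wrapper, so we still obtain complete sets of unifiers for all signatures and presentations.

### 1.1 Related Work

The closest work is [6], which contains the only completeness argument for this procedure that we know of. From it we take the procedure and the case split on whether a rewrite occurs at the root. Two combinations of rules that we use also occur in its examples: iteration followed by projection, and iteration followed by identification, elimination and decomposition.

Induction over equational proofs, with rewriting at the root, goes back to Gallier and Snyder [3]. Letting a given unifier choose the bindings is the method of Huet [4] and of Snyder and Gallier [9]. Iteration, identification and elimination come from Jensen and Pietrzykowski [5], whose procedure was refined by Vukmirović, Bentkamp and Nummelin [10]. Their iteration binding can copy a parameter of base type as it is [10, Section 3], which the binding of [6] cannot. The implementation in [7] performs preunification and omits these three rules.

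The term *collapse axiom* is borrowed from first-order unification theory [1]. Our guarded terms relax Miller's pattern condition [8].

### 1.2 Contribution

We correct the completeness theorem of [6] and give it a short proof that uses none of the lemmas of that paper.

- Sections 2 and 3 fix notation.
- Section 4 states the rules, including how we read them, and proves soundness. It then shows that completeness fails whenever, at some type, every axiom has operators at both heads.
- Section 5 proves completeness when every type has a collapse axiom (Theorem 4). It extends this to all presentations by adding and erasing dummy operators (Corollary 8).
- Section 6 compares the proofs and lists what we do not establish.

## 2 Second-Order Abstract Syntax

### 2.1 Second-Order Terms

Fix a signature $\Sigma$ of types and typed operators [2]. Terms are given by

$$t ::= x \;\mid\; M[t_1,\dots,t_n] \;\mid\; \mathsf F(\bar x_1.t_1,\dots,\bar x_n.t_n).$$

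They are always well typed, and are taken up to renaming of bound variables. We call the three forms **variables**, **flex terms** and **operator terms**. Their **heads** are $x$, the metavariable $M$ and the operator $\mathsf F$, and the $t_i$ are their **arguments**. The size $|t|$ is the number of nodes of $t$.

A **substitution** $\theta$ gives each metavariable $M$ a **value** $\theta M[\bar z]$, whose free variables are among the distinct parameters $\bar z$. Unless specified, the value is $M[\bar z]$. A substitution fixes variables, commutes with operators, and satisfies

$$\theta(M[\bar s]) = (\theta M[\bar z])[\bar z\mapsto\theta\bar s].$$

We write $\eta\xi$ for the composite, so $(\eta\xi)t=\eta(\xi t)$.

### 2.2 Second-Order Term Rewriting

A **presentation** $E$ is a set of axioms $l\equiv r:\tau$, which may be used in either direction. As in [6], axioms have no free variables. An **instance** $\sigma$ gives values to the metavariables of an axiom, and these values may also mention the variables in scope.

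A **step** $u\leftrightarrow u'$ replaces a subterm $\sigma l$ by $\sigma r$. It is a **root step** if that subterm is all of $u$. A **chain** is a sequence of steps $u_0\leftrightarrow\dots\leftrightarrow u_m$ with $m\ge0$.

Provable equality $\equiv_E$ is a congruence closed under substitution. We use one published result, due to Fiore and Hur [2, Section 8]: *$s\equiv_E t$ if and only if there is a chain from $s$ to $t$.*

## 3 E-unification with Second-Order Equations

A **constraint** $\forall\bar x.\ s\stackrel?=t$ is an unordered pair of terms of the same type, with free variables among $\bar x$. A **problem** $\langle\Theta,S\rangle$ is a finite set $S$ of constraints over a finite set $\Theta$ of metavariables. A substitution $\theta$ is an **$E$-unifier** if $\theta s\equiv_E\theta t$ for every constraint of $S$.

We write $\xi\preccurlyeq_E\theta$ if there is a substitution $\eta$ such that

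$$\eta\xi M[\bar z]\equiv_E\theta M[\bar z]\qquad\text{for all }M\in\Theta.$$

Values may contain metavariables outside $\Theta$, and equalities are read in a metavariable context large enough for all terms involved. A set of $E$-unifiers is **complete** if, for every $E$-unifier $\theta$, it contains some $\xi\preccurlyeq_E\theta$.

## 4 Unification Procedure

### 4.1 Bindings

The procedure uses five kinds of bindings. All metavariables on the right are fresh, and all bindings must be well typed.

- **Projection:** $M[\bar z]\mapsto z_j$.
- **Imitation of $\mathsf F$:** $M[\bar z]\mapsto \mathsf F(\bar x_1.M_1[\bar z,\bar x_1],\dots,\bar x_n.M_n[\bar z,\bar x_n])$.
- **Iteration with $\mathsf F$:** $M[\bar z]\mapsto H[\bar z,\mathsf F(\bar x_1.M_1[\bar z,\bar x_1],\dots,\bar x_n.M_n[\bar z,\bar x_n])]$, for any operator $\mathsf F$ of any result type.
- **Identification:** $M[\bar z]\mapsto I[\bar z,M_1[\bar z],\dots,M_{|\bar y|}[\bar z]]$ together with $N[\bar y]\mapsto I[N_1[\bar y],\dots,N_{|\bar z|}[\bar y],\bar y]$.
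- **Elimination:** $M[\bar z]\mapsto J[\bar z']$, for a possibly empty subsequence $\bar z'$ of $\bar z$.

### 4.2 Transition Rules

A transition selects a constraint $\forall\bar x.\ s\stackrel?=t$. Three rules change only this constraint, and are labelled by the identity substitution.

- **(delete)** If $s=t$, remove the constraint.
- **(decompose)** If $s$ and $t$ have the same operator or metavariable as head, replace the constraint by the constraints between corresponding arguments. Variables bound in an argument join $\bar x$.
- **(mutate)** Choose an axiom $l\equiv r$ of the type of $s$. Obtain $\hat l$ and $\hat r$ by substituting $P[\bar z]\mapsto P'[\bar z,\bar x]$, with $P'$ fresh, for each of its metavariables $P$. Replace the constraint by $\forall\bar x.\ s\stackrel?=\hat l$ and $\forall\bar x.\ \hat r\stackrel?=t$.

The other five rules choose a binding $\zeta$ for the head or heads of the constraint. They replace $S$ by $\zeta S$ and are labelled by $\zeta$.

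- **(project)** applies to a flex side.
- **(imitate)** applies to a flex side when the other side has head $\mathsf F$.
- **(iterate)** applies when both sides are flex.
- **(identify)** applies when both sides are flex with different heads.
- **(eliminate)** applies when both sides are flex with the same head.

Fresh metavariables are chosen outside $\Theta$ and then added to it. A **path** $S\xrightarrow{\xi}S'$ is a sequence of transitions with labels $\zeta_1,\dots,\zeta_k$, where $\xi=\zeta_k\cdots\zeta_1$. The procedure may take any applicable transition, and it **computes** $\xi$ if there is a path $S\xrightarrow{\xi}\varnothing$.

*Reading of the rules.* The completeness proof of [6] uses the rules more freely than the definitions there suggest, and we follow that proof.

1. The numbered list defining the procedure is not a strict priority order. Case 2(g) of that proof eliminates where decomposition is possible.
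2. **(project)** applies whatever the other side is, as in the definition of that rule and in Case 2(c).
3. **(eliminate)** keeps its constraint and does not require the retained arguments to be identical, as in Case 2(g).

That **(mutate)** may use any axiom, in either direction, is stated in [6, Section 4.2]. Our positive results concern this reading. Our counterexample holds for it, and hence for every stricter one.

**Proposition 1 (soundness).** *Every computed substitution is an $E$-unifier.*

*Proof.* It suffices to show, for one transition $S\xrightarrow{\zeta}S'$, that $\rho\zeta$ unifies $S$ whenever $\rho$ unifies $S'$. For the five binding rules, this holds because $S'=\zeta S$. For **(delete)** it is reflexivity, and for **(decompose)** it is congruence. For **(mutate)** we have $\rho s\equiv_E\rho\hat l\equiv_E\rho\hat r\equiv_E\rho t$. ∎

### 4.3 Example: a unifier that is missed

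**Proposition 2.** *Suppose that both sides of every axiom of type $\tau$ are operator terms. Take (1) and (2) with all terms of type $\tau$. Then no substitution $\xi$ computed for (1) satisfies $\xi\preccurlyeq_E\theta$.*

*Proof.* No step applies to a term that has no operators and whose subterms all have type $\tau$. Such a term is therefore $E$-equal only to itself. So if $\xi\preccurlyeq_E\theta$, then $\eta\xi=\theta$ holds syntactically on $M$ and $N$, for some $\eta$.

The path computing $\xi$ begins with zero or more uses of **(iterate)**. Their composite has the form

$$M[\bar z]\mapsto M'[\bar z,\bar u],\qquad N[\bar y]\mapsto N'[\bar y,\bar v],$$

where $M'\ne N'$ and $\bar u,\bar v$ are operator terms. Consider the first transition of another kind. Let $\rho$ be the composite of all later labels, followed by $\eta$. There are three possibilities.

**(project).** One of $M,N$ is sent to a variable or an operator term, and remains so under $\rho$. But both values of $\theta$ are flex.

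**(mutate).** One side is equated with an operator term $\hat l$. By Proposition 1, $K[x,\dots,x]\equiv_E\rho\hat l$, which is impossible.

**(identify).** The composite becomes

$$M[\bar z]\mapsto I[a_1,\dots,a_m],\qquad N[\bar y]\mapsto I[b_1,\dots,b_m].$$

At six positions $k$, one of $a_k,b_k$ is a variable. At every other position, one of them is an operator term. The term $p=\rho I[w_1,\dots,w_m]$ satisfies

$$p[\bar w\mapsto\rho\bar a]=\theta M[\bar z],\qquad p[\bar w\mapsto\rho\bar b]=\theta N[\bar y].$$

Since $\rho a_k$ and $\rho b_k$ are never both flex, $p$ is not a variable. Hence $p=K[w_{k_1},\dots,w_{k_9}]$, and each of the nine pairs $(z_i,y_j)$ equals $(\rho a_k,\rho b_k)$ for some $k$. But at most six positions can give a pair of variables. ∎

Taking $E=\varnothing$ and any signature with one type and no binders refutes the theorem of [6]. The optional rule **(eliminate\*)** of [6] does not help. It needs a side whose arguments are distinct variables, so it cannot be the transition considered above.

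## 5 Proof of Completeness

Proposition 2 shows which hypothesis is missing.

**Definition 3.** A **collapse axiom** is an axiom with an operator term on one side and a flex term on the other.

For example, $\mathsf{app}(\mathsf{abs}(y.M[y]),N[])\equiv M[N[]]$ is a collapse axiom. So the untyped and simply typed $\lambda$-calculi have one at every type, with or without pairs or further axioms.

**Theorem 4.** *Let $\Sigma$ be any signature, possibly with mixed operators, and let $E$ have a collapse axiom at every type. For every problem $\langle\Theta,S\rangle$ and every $E$-unifier $\theta$ of it, there is a path $S\xrightarrow{\xi}\varnothing$ with $\xi\preccurlyeq_E\theta$.*

We first show that, for any $E$, the procedure can follow unifiers of a certain shape. The collapse axioms serve only to put $\theta$ into that shape.

**Definition 5.** A term is **guarded** if, in each of its flex subterms, the arguments that are not operator terms are pairwise distinct variables. A substitution or instance is guarded if all its values are. A chain is guarded if the instance used in each of its steps is.

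Subterms of guarded terms are guarded, and so is $K[\bar w]$ for distinct variables $\bar w$. Nothing is required of the terms of the problem, or of the terms along a chain.

**Definition 6.** The **weight** of a chain $u_0\leftrightarrow\dots\leftrightarrow u_m$ is $m+|u_0|+\dots+|u_m|$.

**Lemma 7.** *Let $E$ be any presentation, $\langle\Theta,S\rangle$ a problem and $\theta$ a guarded substitution. Suppose that each constraint $s\stackrel?=t$ of $S$ has a guarded chain from $\theta s$ to $\theta t$. Then there are a path $S\xrightarrow{\xi}\varnothing$ and a substitution $\eta$ with $\eta\xi=\theta$ on $\Theta$.*

*Proof.* We use induction on the total weight of the chains. If $S$ is empty, take the empty path and $\eta=\theta$.

Otherwise, we construct a path $\langle\Theta,S\rangle\xrightarrow{\zeta}\langle\Theta',S'\rangle$ and a guarded substitution $\theta'$ such that

$$\theta'\zeta=\theta\quad\text{on }\Theta, \tag{3}$$

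together with guarded chains for $S'$ and $\theta'$ of smaller total weight. This suffices. The induction hypothesis then gives $S'\xrightarrow{\xi'}\varnothing$ and $\eta$ with $\eta\xi'=\theta'$ on $\Theta'$, and so $\eta\xi'\zeta=\theta$ on $\Theta$.

In every case, $\theta'$ is $\theta$ with new values for some fresh metavariables. Select any constraint $\forall\bar x.\ s\stackrel?=t$ and consider its chain.

**1. The chain has a root step $\sigma l\leftrightarrow\sigma r$.** Apply **(mutate)** with this axiom, and put $\theta'P'[\bar z,\bar x]=\sigma P[\bar z]$ for each of its metavariables $P$. These values are guarded, and $\theta'\hat l=\sigma l$ and $\theta'\hat r=\sigma r$. The parts of the chain before and after the step serve for the two new constraints. The total weight drops by one.

**2. The chain has no root step.** Then all its terms have the same head $h$, and it splits into one guarded chain for each argument of $h$. The $i$-th of these starts at the $i$-th argument of $\theta s$ and performs the steps made inside that argument. Together they have the same number of steps as the original chain and fewer nodes, so they weigh less.

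We will apply binding rules, with composite $\zeta$, and choose a guarded $\theta'$ satisfying (3) and the following condition.

> $(\ast)$ The terms $\zeta s$ and $\zeta t$ have the same head, and $\theta'$ maps their arguments to the corresponding arguments of $\theta s$ and $\theta t$.

By (3) we have $\theta'\zeta S=\theta S$, so the bindings leave all chains valid as they are. By $(\ast)$ we can then apply **(decompose)**, or **(delete)** if $h$ is a variable, and replace the selected chain by its argument chains. This lowers the total weight.

It remains to achieve $(\ast)$. As long as a side has a head $M$ with $\theta M[\bar z]=z_j$, apply **(project)** with $M[\bar z]\mapsto z_j$. This satisfies (3) with $\theta'=\theta$. It terminates, because each use removes a metavariable from $S$ and introduces none. So we may assume that each side either has the variable or operator $h$ as its head, or has a metavariable head whose value is not a variable and has head $h$.

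**(a) $h$ is a variable.** Both sides are $h$, and $(\ast)$ holds.

**(b) $h$ is an operator $\mathsf F$.** If a side is flex with head $M$, then $\theta M[\bar z]=\mathsf F(\bar x_1.p_1,\dots,\bar x_n.p_n)$. Bind $M$ to the imitation of $\mathsf F$, and put $\theta'M_i[\bar z,\bar x_i]=p_i$. These values are guarded, and (3) holds.

If the other side has head $\mathsf F$, this binding is made by **(imitate)**. If the other side is flex, it is made by **(iterate)** with $\mathsf F$, followed by **(project)** onto the new parameter. Repeat for the other side if it is still flex. Both sides now have head $\mathsf F$, which gives $(\ast)$.

**(c) $h$ is a metavariable $K$.** Then $s$ and $t$ are flex. Their heads $M$ and $N$, possibly equal, satisfy

$$\theta M[\bar z]=K[p_1,\dots,p_n],\qquad\theta N[\bar y]=K[q_1,\dots,q_n].$$

For each $p_i$ that is an operator term, say $\mathsf F(\bar x_1.p_{i1},\dots,\bar x_k.p_{ik})$, apply **(iterate)** with $\mathsf F$ to the current head of the left side. This appends an argument with head $\mathsf F$ and fresh metavariables $M_{i1},\dots,M_{ik}$. Put $\theta'M_{ij}[\bar z,\bar w,\bar x_j]=p_{ij}$, where $\bar w$ are the parameters appended earlier. Then $\theta'$ maps the new argument to $p_i$.

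These iterations compose to $M[\bar z]\mapsto H[a_1,\dots,a_m]$, where the list $\bar a$ begins with $\bar z$. If there were none, $H=M$. Because $\theta$ is guarded, the remaining $p_i$ are distinct members of $\bar z$. Hence there are *distinct* positions $j_1,\dots,j_n$ with $\theta'a_{j_i}=p_i$ for all $i$.

If $M\ne N$, apply **(identify)** to $H$ and $N$. In either case the two sides now have the same head. Apply **(eliminate)**, keeping the positions $j_1,\dots,j_n$. As a matter of notation, list the parameters of the new head $J$ in this order. The composite of all these bindings is

$$M[\bar z]\mapsto J[a_{j_1},\dots,a_{j_n}]\qquad\text{and, if }M\neq N,\qquad N[\bar y]\mapsto J[N_{j_1}[\bar y],\dots,N_{j_n}[\bar y]].$$

Put $\theta'J[w_1,\dots,w_n]=K[w_1,\dots,w_n]$ and, if $M\ne N$, put $\theta'N_{j_i}[\bar y]=q_i$. All new values are guarded, and (3) holds. Both sides have head $J$, which $\theta'$ merely renames to $K$, so $(\ast)$ holds too. ∎

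*Proof of Theorem 4.* For each type $\tau$, take a collapse axiom $l\equiv P[\bar u]:\tau$. Instantiate $P[\bar z]$ by a variable $x:\tau$, and every other metavariable by a fresh one without parameters. The right side becomes $x$. The left side becomes an operator term $c_\tau(x)$ in which no metavariable has parameters. Thus $c_\tau(v)\equiv_E v$ for every term $v:\tau$, and $c_\tau(v)$ is guarded whenever $v$ is.

Fix a chain from $\theta s$ to $\theta t$ for each constraint. Consider the values of $\theta$ on $\Theta$ and the values of the instances used in these chains. For each of the finitely many metavariables $K$ occurring in them, with parameter types $\tau_1,\dots,\tau_n$, put

$$\kappa K[z_1,\dots,z_n]=K[c_{\tau_1}(z_1),\dots,c_{\tau_n}(z_n)].$$

By structural induction, $\kappa v$ is guarded and $\kappa v\equiv_E v$ for each of those values $v$.

The substitution $\kappa$ turns a step with instance $\sigma$ into zero or more steps with instance $\kappa\sigma$. Indeed, $\kappa(\sigma l)=(\kappa\sigma)l$, likewise for $r$, and substituting for a metavariable above the rewritten subterm only copies or discards that subterm. So each constraint has a guarded chain from $\kappa\theta s$ to $\kappa\theta t$.

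Apply Lemma 7 to the restriction of $\kappa\theta$ to $\Theta$. It gives a path $S\xrightarrow{\xi}\varnothing$ and a substitution $\eta$ with $\eta\xi=\kappa\theta\equiv_E\theta$ on $\Theta$. ∎

We now remove the hypothesis on $E$. For each type $\tau$, add a new operator $\mathsf{wrap}_\tau:\tau\to\tau$ and the axiom $\mathsf{wrap}_\tau(P[])\equiv P[]$. Call the resulting presentation $E^+$. Write $u^\circ$ for the term $u$ with every $\mathsf{wrap}$ erased, and likewise for substitutions.

**Corollary 8.** *Let $\Sigma$ and $E$ be arbitrary, and let $\langle\Theta,S\rangle$ be a problem over $\Sigma$. Then*

$$\{\xi^\circ \mid \text{the procedure for }E^+\text{ computes }\xi\text{ from }S\}$$

*is a complete set of $E$-unifiers of $S$.*

*Proof.* Erasure commutes with substitution, and it turns an $E^+$-step into an $E$-step or an equality. So each $\xi^\circ$ is an $E$-unifier, by Proposition 1. Any $E$-unifier $\theta$ is an $E^+$-unifier, so Theorem 4 gives a computed $\xi$ and some $\eta$ with $\eta\xi\equiv_{E^+}\theta$ on $\Theta$. Erasing gives $\eta^\circ\xi^\circ\equiv_E\theta$ on $\Theta$. ∎

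Without the added operators, the hypothesis of Theorem 4 is exact in the following sense.

**Corollary 9.** *Suppose that no axiom of $E$ has two flex sides. The procedure for $E$ is complete for all problems if and only if every type has a collapse axiom.*

*Proof.* One direction is Theorem 4. Conversely, at a type without a collapse axiom, both sides of every axiom are operator terms, so Proposition 2 applies. ∎

## 6 Discussion

The argument of [6] uses a lexicographic measure with four components, five invariants, two auxiliary lemmas, a corollary and eleven cases. Lemma 7 uses one number and four cases. Two choices account for the difference.

First, equation (3) is syntactic, so bindings do not change the chains. They need not decrease anything, because each finite group of bindings ends in a decomposition or a deletion. The sizes of the unifier and of the problem therefore drop out of the measure.

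Second, we inspect only the head of a value and the heads of its arguments. We never locate a rewrite deep inside a value or extract the context around it. That extraction is where [6] needs to exclude mixed operators.

Proposition 2 also locates a gap in [6]. The lemma that justifies **(identify)** records, for each parameter of $M$, a single term facing it in the value of $N$. But different occurrences of a parameter may face different terms. In (2), $z_1$ faces $y_1$, $y_2$ and $y_3$.

We do not claim completeness for readings of the rules stricter than that of Section 4.2. We also leave open when the added operators are needed for the remaining presentations, those in which every type has an axiom with a flex side but some type has no collapse axiom. Corollary 8 applies to them regardless.

## 7 Conclusion and Future Work

The completeness theorem of [6] fails as stated. With the rules read as in its proof, it holds once the ban on mixed operators is replaced by a collapse axiom at every type. Dummy operators supply such axioms for any presentation, so the same rules enumerate complete sets of unifiers for every second-order equational theory.

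Our proof works for any choice of the next constraint, and uses **(iterate)**, **(identify)** and **(eliminate)** only in the fixed combinations of cases 2(b) and 2(c). It would be useful to know how much an implementation gains by searching only over these combinations.

## References

1. F. Baader and W. Snyder. Unification theory. In *Handbook of Automated Reasoning*, Chapter 8. Elsevier and MIT Press, 2001.
2. M. Fiore and C.-K. Hur. Second-order equational logic (extended abstract). In *CSL 2010*, LNCS 6247, pages 320–335, 2010.
3. J. H. Gallier and W. Snyder. Complete sets of transformations for general E-unification. *Theoretical Computer Science*, 67(2–3):203–260, 1989.
4. G. Huet. A unification algorithm for typed λ-calculus. *Theoretical Computer Science*, 1(1):27–57, 1975.
5. D. C. Jensen and T. Pietrzykowski. Mechanizing ω-order type theory through unification. *Theoretical Computer Science*, 3(2):123–171, 1976.
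6. N. Kudasov. E-unification for second-order abstract syntax. In *FSCD 2023*, LIPIcs 260, pages 10:1–10:22, 2023. Section and case numbers refer to arXiv:2302.05815.
7. N. Kudasov. Free monads, intrinsic scoping, and higher-order preunification. arXiv:2204.05653.
8. D. Miller. A logic programming language with lambda-abstraction, function variables, and simple unification. *Journal of Logic and Computation*, 1(4):497–536, 1991.
9. W. Snyder and J. H. Gallier. Higher-order unification revisited: complete sets of transformations. *Journal of Symbolic Computation*, 8(1–2):101–140, 1989.
10. P. Vukmirović, A. Bentkamp and V. Nummelin. Efficient full higher-order unification. *Logical Methods in Computer Science*, 17(4):18:1–18:31, 2021.
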